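\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Dif}{\mathsf{D}}
\newcommand{\Rev}{\mathsf{R}}
\newcommand{\lto}{\multimap}
\newcommand{\ihom}[2]{[{#1}\to{#2}]}
\newcommand{\V}[1]{\R\langle{#1}\rangle}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\Lin}{\mathrm{Lin}}
\newcommand{\Fin}{\mathbf{Fin}}
\newcommand{\Smooth}{\mathbf{Smooth}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bang}{{!}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{note}[theorem]{Note}

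\title{A Cartesian closed reverse differential category\\ containing the smooth maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cartesian reverse differential categories axiomatise backpropagation for first-order programs. The study of G\"odel's Dialectica as a differentiation procedure has raised the question of a Cartesian closed version. The difficulty is that the gradient of a functional must then be a function, so that each space of functions must be isomorphic to its space of distributions.
Using the axiom of choice, we construct a Cartesian closed reverse differential category whose scalars are the real numbers and which faithfully contains all smooth maps between Euclidean spaces, with their usual reverse derivatives. Hence the simply typed $\lambda$-calculus with a reverse derivative at every type proves no new equation between smooth maps. The construction combines a new exponential on finiteness spaces with the solution of a contravariant domain equation.
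We also show that Dialectica computes the reverse derivative in every Cartesian closed reverse differential category, and that two defects of our model are unavoidable: no such embedding of the smooth maps is full, and in the presence of subtraction some gradient descent step goes uphill.
\end{abstract}

\section{Introduction}

\paragraph*{Reverse differentiation at first order}

A smooth map $f:\R^n\to\R^m$ with Jacobian $J$ has a forward derivative $\Dif f(a,v)=J(a)v$ and a reverse derivative $\Rev f(a,w)=J(a)^{T}w$. The first is axiomatised by \emph{Cartesian differential categories} \cite{BCS}. The second is axiomatised by \emph{Cartesian reverse differential categories} \cite{RDC}, where each $f:A\to B$ has a reverse derivative $\Rev f:A\times B\to A$. The motivating example of both is the category $\Smooth$ of the spaces $\R^n$ and smooth maps. It is essential to the reverse axioms that the gradient $\Rev f(a,w)$ has the same type as $a$. This is what allows one to update $a$ by its gradient, and to recover $\Dif$ by applying $\Rev$ twice.

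\paragraph*{The obstacle at higher order}

Forward differentiation extends well to function types. Convenient vector spaces form a Cartesian closed differential category containing $\Smooth$ \cite{BET}, and every small Cartesian differential category embeds in a closed one \cite{GL}. For reverse differentiation, consider the functional $f\mapsto f(0)$. Its gradient has to be an element of $\ihom\R\R$, so the Dirac distribution must be represented by a function. Conversely, each function must act as a distribution on all the others. The same is required of $\ihom{\ihom\R\R}{\R}$, and so on at every type. The familiar analytic models fail at the first step, since $C^\infty(\R)$ is not isomorphic to its dual. Accounts of higher-order backpropagation therefore give each type a separate type of cotangents \cite{MO,CHAD,LSV}.

\paragraph*{Dialectica and the missing closed setting}

Dialectica, in P\'edrot's formulation \cite{Ped}, is one such account: it gives each type a type of witnesses and a type of counters. Kerjean and P\'edrot \cite{KP} showed that it performs reverse differentiation. Barbarossa \cite{Bar} explained this through lenses, and through a logical relation with values in a model of classical differential linear logic. He had to build reverse derivatives out of forward ones, because no closed version of reverse differential categories was available. His first open question asks for such a setting, for the corresponding reverse differential $\lambda$-calculus, and for a formulation of the logical relation there. Writing down axioms is easy (Definition~\ref{def:closed}). The problem is whether they are consistent with ordinary calculus on the reals.

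\paragraph*{This paper}

We prove that they are.

\begin{theorem}\label{th:main}
There are a Cartesian closed reverse differential category $\cX$, whose homsets are real vector spaces, and a faithful functor $\Smooth\to\cX$ preserving finite products, linear combinations, $\Dif$ and $\Rev$. The points of $\R^n$ in $\cX$ are exactly the real vectors.
\end{theorem}

In Section~\ref{sec:closed} we give the definition, and we show that Dialectica computes $\Rev$, at all types, in any category satisfying it (Theorem~\ref{th:dial}).

In Section~\ref{sec:fix} we solve the equation $U^\perp\cong Z\otimes\Sym(\bigoplus_\Lambda U)$ in finiteness spaces (Theorem~\ref{th:fix}). A solution $U$ contains the space of all formal power series on $U$ itself.

In Section~\ref{sec:ghosts} we build Cartesian closed differential categories in which a function on $A$ has an extra formal argument, which we call a \emph{ghost}. Ghosts range over $GA$, for an additive functor $G$. They are transported by derivatives, but one never differentiates with respect to them (Proposition~\ref{prop:ccdc}).

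In Section~\ref{sec:dual} we choose $G$ so that $GA$ contains a solution $U$ large enough to absorb both the functions and the distributions on $A$, which then become isomorphic. This looks circular, since $\ihom A\R$ needs still larger ghosts of its own. We break the circle by making those larger ghosts vanish on spaces of small dimension. We then prove Theorem~\ref{th:main}, and two results limiting any possible model (Propositions~\ref{prop:notfull} and~\ref{prop:uphill}).

Section~\ref{sec:future} lists some open questions.

\begin{note}[Related works]
The closest work is that on monoidal reverse differential categories \cite{MRDC}. These are required to be self-dual compact closed, and their authors point out that few models of differential linear logic are. The relational examples give Cartesian closed categories, but they rely on infinite sums of scalars and have no subtraction. Lemay \cite{Lem} shows that finite-dimensional Hilbert spaces carry only the trivial differential structure, and discusses a finite-dimensional example in characteristic two. We do not use compact closure. To the best of our knowledge, no closed example containing $\Smooth$ was known.

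Several of our ingredients are classical. Finiteness spaces are due to Ehrhard \cite{Ehr}, and Tasson and Vaux \cite{TV} solve covariant equations in them. For $G=0$, the category of Section~\ref{sec:ghosts} is a finiteness space version of the Fa\`a di Bruno construction \cite{CS}, whose exponential $\bigoplus_{p}\Sym A$ appears in \cite{CM,GL}. We also use the compactness argument for kernels of directed graphs \cite{Ric}, and Pe\l czy\'nski's decomposition method \cite{Pel}. Theorem~\ref{th:dial} adapts the logical relations of \cite{KP,Bar}. The new ingredients are the contravariant fixed point and the ghosts stratified by dimension.
\end{note}

\begin{note}
We work in ZFC. We write $f;g$ for ``$f$, then $g$'', and $\ihom AB$ for exponential objects. Linear maps are multiplied like matrices, so $\ell m$ means ``$m$, then $\ell$''. A \emph{point} is an arrow from the terminal object. We write $\M(S)$ for the set of finite multisets on $S$.
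\end{note}

\section{Closed reverse differentiation and Dialectica}\label{sec:closed}

\paragraph*{The axioms}

\begin{note}\label{note:dagger}
In a Cartesian differential category, an arrow $\ell:\Gamma\times A\to B$ is \emph{linear in context $\Gamma$} if its partial derivative in $A$, at $(c,a)$ and in direction $v$, is $\ell(c,v)$. These arrows form a category $\Lin_\Gamma$ with biproducts. We use the following theorem \cite[Section 4]{RDC}.

A Cartesian reverse differential category is the same thing as a Cartesian differential category equipped, for every $\Gamma$, with an involutive contravariant functor $\dagger$ on $\Lin_\Gamma$ which is the identity on objects, commutes with substitution in the context, and exchanges the projections and the injections of products. The reverse derivative of $f:A\to B$ is $\Rev f=(\Dif f)^\dagger$, computed in $\Lin_A$. The functors $\dagger$ preserve sums.
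\end{note}

A \emph{Cartesian closed differential category} \cite{BEM} is a Cartesian differential category which is Cartesian closed, in which currying preserves $0$ and $+$, and in which the derivative of $\lambda a.f(c,a)$ in $c$ is obtained by currying the partial derivative of $f$ in $c$. Two consequences will be used. Evaluation $e_a:\ihom AB\to B$ at $a$ is linear in the context $a:A$. Also, if $\ell_a$ is linear in the context $\Gamma,a:A$, then $b\mapsto\lambda a.\ell_a b$ is linear in the context $\Gamma$.

\begin{definition}\label{def:closed}
A \emph{Cartesian closed reverse differential category} is a Cartesian reverse differential category whose forward derivative makes it a Cartesian closed differential category. In such a category we put $\delta_a:=e_a^\dagger:B\to\ihom AB$.
\end{definition}

We impose no further axiom relating $\Rev$ to currying. The rule that is needed follows from these, and it is the one that Dialectica uses.

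\paragraph*{Counters as vectors}

Fix a Cartesian closed reverse differential category and an interpretation of the ground types in it. We read the transformation of \cite{Ped,Bar} in sets. For a ground type $\alpha$, both $W(\alpha)$ and $C(\alpha)$ are the set of points of $\alpha$, and
\[
W(A\to B)=W(B)^{W(A)}\times\M(C(A))^{W(A)\times C(B)},\qquad C(A\to B)=W(A)\times C(B).
\]
Given witnesses for its free variables, a simply typed term $M:B$ yields a witness $M^\bullet\in W(B)$ and, for each variable $y:A$, a function $M_y:C(B)\to\M(C(A))$:
\[
\begin{array}{ll}
x^\bullet=x, & x_y\,\pi=[\pi]\text{ if }x=y,\text{ and }[\,]\text{ otherwise},\\[2pt]
(\lambda x.N)^\bullet=(\lambda x.N^\bullet,\ \lambda(x,\pi).N_x\,\pi),\quad & (\lambda x.N)_y(x,\pi)=N_y\,\pi,\\[2pt]
(PQ)^\bullet=P^{\bullet1}Q^\bullet, & (PQ)_y\,\pi=P_y(Q^\bullet,\pi)+\sum_{\rho\in P^{\bullet2}(Q^\bullet,\pi)}Q_y\,\rho.
\end{array}
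\]

\begin{definition}
We define relations $w\sim_A a$ and $\pi\bowtie_A v$, where $w\in W(A)$, $\pi\in C(A)$, and $a,v$ are points of $A$. For multisets, $[\pi_1,\dots,\pi_k]\bowtie_A v$ means that $v=\sum_i v_i$ with $\pi_i\bowtie_A v_i$. At ground types both relations are equality. At arrow types:
\begin{itemize}
\item $(w,\pi)\bowtie_{A\to B}u$ iff $u=\delta_a v$ for some $a,v$ with $w\sim_A a$ and $\pi\bowtie_B v$;
\item $(\varphi,\psi)\sim_{A\to B}f$ iff, whenever $w\sim_A a$, we have $\varphi(w)\sim_B f(a)$, and $\psi(w,\pi)\bowtie_A\Rev f(a,v)$ for all $\pi\bowtie_B v$.
\end{itemize}
Here a point of $\ihom AB$ is identified with the arrow that it names.
\end{definition}

\begin{theorem}\label{th:dial}
Let $x_1:A_1,\dots,x_n:A_n\vdash M:B$, and give the variables witnesses $w_i\sim_{A_i}a_i$. Then $M^\bullet\sim_B\llbracket M\rrbracket(\vec a)$. Moreover, if $\pi\bowtie_B v$, then $M_{x_j}\pi$ is related by $\bowtie_{A_j}$ to the $j$-th component of $\Rev\llbracket M\rrbracket(\vec a,v)$.
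\end{theorem}

\begin{proof}
Let $\partial_jM$ be the $j$-th partial derivative of $\llbracket M\rrbracket$ at $\vec a$, and $\nabla_jM=(\partial_jM)^\dagger$. The component in the statement is $(\nabla_jM)v$. Write $f$ and $q$ for the values of terms $P$ and $Q$ at $\vec a$. The currying axiom and the chain rule give
\[
e_a\,\partial_j(\lambda x.N)=(\partial_jN)[a/x],\qquad \partial_j(PQ)=e_q\,\partial_jP+\Dif f(q,-)\,\partial_jQ.
\]
Taking daggers,
\begin{equation}\label{eq:dial}
\nabla_j(\lambda x.N)\,\delta_a=(\nabla_jN)[a/x],\qquad \nabla_j(PQ)=(\nabla_jP)\,\delta_q+(\nabla_jQ)\,\Rev f(q,-).
\end{equation}
We argue by induction on $M$. Variables are immediate. For $\lambda x.N$, the first claim consists of the two claims for $N$, the second one being used at the variable $x$. The second claim follows from that for $N$ and the left equation of \eqref{eq:dial}.

For $PQ$, we have $P^\bullet\sim f$ and $Q^\bullet\sim q$, which gives the first claim. Since $(Q^\bullet,\pi)\bowtie\delta_qv$, we get $P_{x_j}(Q^\bullet,\pi)\bowtie(\nabla_jP)\delta_qv$. Also $P^{\bullet2}(Q^\bullet,\pi)=[\rho_1,\dots,\rho_k]$ with $\rho_i\bowtie u_i$ and $\sum_iu_i=\Rev f(q,v)$, and $Q_{x_j}\rho_i\bowtie(\nabla_jQ)u_i$. Adding these relations and using the right equation of \eqref{eq:dial} gives the second claim.
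\end{proof}

Thus a counter $(w,\pi)$ at an arrow type denotes an element $\delta_av$ of that same arrow type. The rest of the paper shows that this can be realised over the reals.

\section{Finiteness spaces and self-reference}\label{sec:fix}

\begin{note}\label{note:fin}
We recall finiteness spaces from \cite{Ehr}. We allow webs of any cardinality; the facts below do not depend on countability.

For a family $\F$ of subsets of a set, let $\F^\perp$ be the family of subsets meeting each member of $\F$ in a finite set. A \emph{finiteness space} $X$ is a set $|X|$, its \emph{web}, with a family $\F(X)=\F(X)^{\perp\perp}$ of \emph{finitary} subsets. Finitary sets include the finite ones and are closed under subsets and finite unions. A set which is not finitary has an infinite subset in $\F(X)^\perp$. We write $\V X$ for the vector space of functions $|X|\to\R$ with finitary support.

The dual $X^\perp$ is $(|X|,\F(X)^\perp)$. The tensor $X\otimes Y$ has web $|X|\times|Y|$, and a set is finitary there when both of its projections are. Put $X\lto Y=(X\otimes Y^\perp)^\perp$. The \emph{linear maps} from $X$ to $Y$ are the elements of $\V{X\lto Y}$, composed as matrices. They form a $*$-autonomous category $\Fin$, where duality is transposition.

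The coproduct $\bigoplus_iX_i$ has the disjoint union as its web. A set is finitary there when it meets finitely many $|X_i|$, each in a finitary set. Finite coproducts are biproducts. Restricting $X$ to a subset of its web gives a direct summand of $X$. Finally, we regard a vector space with a chosen basis as the finiteness space on that basis whose finitary sets are the finite ones. Linear maps between such spaces are the ordinary ones.
\end{note}

Let $\Sym X$ have web $\M(|X|)$. A set of multisets is finitary when their sizes are bounded and their elements together form a finitary subset of $|X|$. This is the coproduct of the symmetric powers of $X$; the bound on sizes distinguishes it from Ehrhard's exponential. Splitting a multiset in two gives $\Sym(X\oplus Y)\cong\Sym X\otimes\Sym Y$.

\begin{theorem}\label{th:fix}
For every finiteness space $Z$ and every set $\Lambda$ there is a finiteness space $U$ such that
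\[
U^\perp\ \cong\ Z\otimes\Sym\Big(\bigoplus_{\lambda\in\Lambda}U\Big).
\]
\end{theorem}

\paragraph*{The web and its colourings}

Let $T$ be the least set with $T=|Z|\times\M(\Lambda\times T)$. Its elements are finite trees. For each $t=(z,[(\lambda_1,t_1),\dots,(\lambda_k,t_k)])$ fix an enumeration of its multiset. Call $r(t)=z$ its \emph{root}, $s(t)=(\lambda_1,\dots,\lambda_k)$ its \emph{shape}, and $c_i(t)=t_i$ its \emph{children}. If $U=(T,\F)$, the right-hand side of the theorem has web $T$, and its finitary sets form the family
\[
\Phi(\F)=\{u\subseteq T:\ s(u)\text{ is finite},\ r(u)\in\F(Z),\ \text{and the set of children of members of $u$ is in }\F\}.
\]
We have to solve $\F^\perp=\Phi(\F)$. One side decreases with $\F$ and the other increases, so the usual monotone fixed point theorem does not apply. Instead, we decide which sequences of trees are to be finitary in $U$, and which in $U^\perp$.

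A \emph{block} is a countably infinite subset of $T$. It is \emph{almost contained} in a set if all but finitely many of its elements belong to that set. A \emph{colouring} consists of two disjoint families of blocks, called \emph{white} and \emph{black}, such that a block almost contained in a coloured block has the same colour. Relative to a colouring, a block $u$ is:
\begin{itemize}
\item \emph{bounded} if $s$ is constant on $u$, $r(u)\in\F(Z)$, and each $c_i(u)$ is finite or white;
\item \emph{escaping} if one of the following holds: $s$ is injective on $u$; $r$ is injective on $u$ and $r(u)\in\F(Z)^\perp$; $s$ is constant on $u$ and some $c_i$ is injective on $u$ with $c_i(u)$ black.
\end{itemize}
Both properties pass to sub-blocks and persist when the colouring is enlarged. No block has both. A colouring is \emph{sound} if every black block contains a bounded block and every white block contains an escaping block.

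\begin{lemma}\label{lm:dense}
There is a sound colouring such that every block contains a coloured block.
\end{lemma}

\begin{proof}
The empty colouring is sound, and so is the union of a chain of sound colourings. By Zorn's lemma there is a maximal one. Suppose that some block has no coloured sub-block, and enumerate it injectively as $(t_j)_{j\in\mathbb N}$. We will enlarge the colouring.

For a finite word $\omega$ of positive integers, let $t_j^\omega$ be the subtree of $t_j$ at the address $\omega$, when it exists. We pass to a subsequence for which each of the following holds after discarding finitely many $j$, depending on the addresses involved.
\begin{enumerate}
\item[(a)] For each $\omega$, the sequence $(t_j^\omega)$ is nowhere defined, or constant, or injective. In the last case we call $\omega$ \emph{live} and write $u_\omega$ for its range.
\item[(b)] For live $\omega$, the sequence of shapes $s(t_j^\omega)$ is constant or injective. The sequence of roots has its range in $\F(Z)$, or is injective with range in $\F(Z)^\perp$.
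\item[(c)] For live $\omega$, the block $u_\omega$ is coloured or has no coloured sub-block.
\item[(d)] For live $\omega,\omega'$, the sequences $(t_j^\omega)$ and $(t_j^{\omega'})$ are equal or have disjoint ranges.
\end{enumerate}
Each single requirement can be met by passing to a subsequence, and remains met on further subsequences. For (d), if two injective sequences differ at infinitely many indices, choose such indices one at a time so that both new values avoid all values already chosen. There are countably many requirements, so a diagonal subsequence meets them all in the stated sense. The sets $u_\omega$ are determined up to finite differences, which do not affect colours.

Identify two live addresses when their sequences are eventually equal, and call the classes \emph{nodes}. If the shape at a node $\omega$ is constant, its \emph{successors} are the nodes of the live addresses $\omega i$. Otherwise it has none. Each node has finitely many successors. There is no cycle, since a finite tree is not a proper subtree of itself.

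We label the nodes black or white, subject to one condition for each node $\omega$:
\begin{itemize}
\item if $u_\omega$ is already coloured, its label is that colour;
\item otherwise, it is black exactly when its shape is constant, its roots form a finitary set, and all its successors are white.
\end{itemize}
Any finite set of these conditions can be satisfied. Indeed, label the nodes whose conditions are not in the set arbitrarily, and then treat the others with successors first, which is possible as there is no cycle. Each condition mentions finitely many nodes. By compactness of propositional logic, all of them can be satisfied together.

Now give every block almost contained in some $u_\omega$ the label of $\omega$. By (c) this does not conflict with the old colours, and by (d) the new colours do not conflict with each other. So we have a colouring.

To check soundness, let $u_\omega$ be newly coloured. If it is black, then after removing finitely many elements it is bounded, since each sequence of children is constant or belongs to a white successor. If it is white, then by (b), after removing finitely many elements it is escaping. In the case of a black successor $\omega i$, note that $c_i$ is injective there because $(t_j^{\omega i})$ is injective. A block almost contained in $u_\omega$ therefore has a sub-block of the required kind.

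The empty address is live and its block was not coloured. This contradicts maximality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fix}]
Take a colouring as in Lemma~\ref{lm:dense}. Let $\F$ consist of the subsets of $T$ containing no black block. This is the orthogonal of the family of black blocks, so $U=(T,\F)$ is a finiteness space.

We first observe that $\F^\perp$ consists of the sets containing no white block. White blocks lie in $\F$, so a member of $\F^\perp$ contains none. Conversely, if $u$ has infinite intersection with a member of $\F$, this intersection contains a coloured block, which must be white.

Next, a set $u$ lies outside $\Phi(\F)$ exactly when it contains an escaping block. One direction is immediate from the definitions. For the other, if $s(u)$ is infinite or $r(u)$ is not finitary, we select an escaping block of the first or second kind. Otherwise $s(u)$ is finite and the children of members of $u$ contain a black block. Infinitely many elements of this block are $i$-th children of members of $u$ of one shape, for one $i$. Choosing one parent for each gives an escaping block of the third kind.

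Finally, $u$ contains an escaping block exactly when it contains a white block. A white block contains an escaping one by soundness. An escaping block contains a coloured block, which cannot be black, since a black block contains a bounded one. Hence $\Phi(\F)=\F^\perp$.
\end{proof}

\section{Jets and ghosts}\label{sec:ghosts}

In this section $\kappa$ is an uncountable strong limit cardinal, and $\Fin_\kappa$ is the full subcategory of spaces with webs of size less than $\kappa$. It is closed under duals, tensors, $\Sym$ and finite sums. It has only a set of isomorphism classes, and we treat it as a small category. We fix a functor $G:\Fin_\kappa\to\Fin_\kappa$ preserving sums of linear maps. Thus $G0=0$, and we identify $G(A\oplus B)$ with $GA\oplus GB$.

\begin{note}
A \emph{series} from $X$ to $Y$ is a linear map $\Sym X\lto Y$. Its matrix lists the coefficients of a formal power series $f(x)$ in the coordinates of $X$, with values in $Y$. Equivalently, it is a sequence of symmetric linear maps $X^{\otimes k}\lto Y$, with no condition relating different degrees. Series can be differentiated formally, and a series without constant term can be substituted into any series. In each degree these operations are finite sums of composites of multilinear maps. They satisfy the usual formal laws: associativity of substitution, the chain rule, and symmetry of second derivatives.
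\end{note}

\begin{definition}\label{def:CG}
The category $\cC_G$ has the objects of $\Fin_\kappa$. An arrow $f:A\to B$ is an arbitrary family of series $f_p(x,\gamma)$ from $A\oplus GA$ to $B$, indexed by the vectors $p\in\V A$. We think of $x$ as a displacement from $p$, and call $\gamma$ the \emph{ghost}.

Let $f(p)\in\V B$ be the constant term of $f_p$, and let $f'(p):A\lto B$ be the linear part of $f_p(x,0)$. Identities, composition and derivatives are given by
\begin{align*}
(1_A)_p(x,\gamma)&=p+x,\\
(f;g)_p(x,\gamma)&=g_{f(p)}\big(f_p(x,\gamma)-f(p),\ G(f'(p))\gamma\big),\\
(\Dif f)_{(p,v)}(x,y,\gamma,\eta)&=\partial_xf_p(x,\gamma)\cdot(v+y).
\end{align*}
Linear combinations of arrows are computed coefficientwise.
\end{definition}

The ghost is transported by the derivative at $p$, with no dependence on $x$. This is what makes the chain rule hold although $\Dif$ does not differentiate in $\gamma$.

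Put
\[
\bang A:=\bigoplus_{p\in\V A}\Sym(A\oplus GA).
\]
This space lies in $\Fin_\kappa$, and $\cC_G(A,B)=\Fin(\bang A,B)$. We have $\bang 0\cong\R$ and $\bang(A\oplus B)\cong\bang A\otimes\bang B$. So $(\bang A)^\perp$ is the space of real functions on $A$, and $\bang A$ is the space of distributions.

\begin{proposition}\label{prop:ccdc}
\leavevmode
\begin{enumerate}
\item $\cC_G$ is a Cartesian closed differential category, with products $A\oplus B$ and exponentials $\ihom AB=\bang A\lto B$. The points of $A$ are the elements of $\V A$.
\item The arrows $\Gamma\times A\to B$ that are linear in context $\Gamma$ correspond bijectively to the arrows $\ell:\Gamma\to(A\lto B)$, through
\[
f_{(p,a)}(x,y,\gamma,\eta)=\ell_p(x,\gamma)\cdot(a+y).
\]
Composition in $\Lin_\Gamma$ is the product of matrices of series. Substitution in the context is precomposition of $\ell$.
\item Sending a smooth map to its family of Taylor series, with no dependence on ghosts, is a faithful functor $\Smooth\to\cC_G$ preserving finite products, linear combinations and $\Dif$.
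\end{enumerate}
\end{proposition}

The proof is a direct verification, given in the appendix.

\section{Functions and distributions}\label{sec:dual}

\paragraph*{Choosing the ghosts}

Let $\mu$ be $1$ or an infinite cardinal. For a finiteness space $A$, define the vector space
\[
Q_\mu(A):=\V A^{\,\mu}\big/\{(a_i)_{i<\mu}:\ \dim\operatorname{span}\{a_i:i<\mu\}<\mu\}.
\]
The restriction on $\mu$ ensures that we divide by a subspace. Linear maps act componentwise and preserve these subspaces, so $Q_\mu$ is a functor preserving sums of maps. The property that we need is
\begin{equation}\label{eq:Q}
Q_\mu(A)=0\quad\Longleftrightarrow\quad\dim\V A<\mu.
\end{equation}
Choosing bases, we regard the $Q_\mu(A)$ as finiteness spaces, as in Note~\ref{note:fin}.

We define increasing cardinals $\kappa_n$ and spaces $U_n$ by recursion, starting from $\kappa_0=1$ and $\kappa_1=\aleph_0$. Suppose that $\kappa_0,\dots,\kappa_{n+1}$ and $U_0,\dots,U_{n-1}$ are given. Say that $A$ has \emph{level $n$} if $\kappa_n\le\dim\V A<\kappa_{n+1}$, and for such $A$ put
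\[
Z_A:=\bigoplus_{p\in\V A}\Sym\Big(A\oplus\bigoplus_{m<n}Q_{\kappa_m}(A)\otimes U_m\Big).
\]
The size of a web is at most the dimension, so the spaces of level $n$ have a set of representatives up to isomorphism. Let $Z_n$ be the coproduct of the $Z_A$ over these representatives. Let $\Lambda_n$ be a set at least as large as all the $\dim Q_{\kappa_n}(A)$, for $A$ of level $n$. By Theorem~\ref{th:fix}, choose $U_n$ with
\begin{equation}\label{eq:Un}
U_n^\perp\cong Z_n\otimes\Sym\Big(\bigoplus_{\Lambda_n}U_n\Big).
\end{equation}
Then choose $\kappa_{n+2}$ larger than $2^{\kappa_{n+1}}$ and than the size of the web of $U_n$.

The supremum $\kappa$ of the $\kappa_n$ is an uncountable strong limit cardinal, and every nonzero space in $\Fin_\kappa$ has a level. Define
\[
GA:=\bigoplus_{n\in\mathbb N}Q_{\kappa_n}(A)\otimes U_n,
\qquad G\ell:=\bigoplus_{n\in\mathbb N}Q_{\kappa_n}(\ell)\otimes 1_{U_n}.
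\]
By \eqref{eq:Q}, only finitely many summands are nonzero for $A$ in $\Fin_\kappa$, and each lies in $\Fin_\kappa$. So $G$ is a functor of the kind considered in Section~\ref{sec:ghosts}. From now on $\bang$ refers to this $G$.

\begin{definition}
A \emph{self-duality} of a finiteness space $X$ is an isomorphism $j:X\lto X^\perp$ whose matrix is symmetric.
\end{definition}

Spaces with a self-duality are closed under isomorphisms, duals and finite sums. Every space $X^\perp\oplus X$ has one, given by exchanging the two summands.

\begin{proposition}\label{prop:selfdual}
For every $A$ in $\Fin_\kappa$, the space $\bang A$ has a self-duality.
\end{proposition}

\begin{proof}
For $A=0$ we have $\bang A\cong\R$. Otherwise let $n$ be the level of $A$, and put $Y=\bang A$. By \eqref{eq:Q}, $Q_{\kappa_m}(A)=0$ for all $m>n$. Hence
\[
Y\cong Z_A\otimes\Sym\Big(\bigoplus_{I}U_n\Big),
\]
where $I$ is a basis of $Q_{\kappa_n}(A)$.

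The space $Z_A$ is isomorphic to one of the terms of $Z_n$, and $I$ injects into $\Lambda_n$. Restricting webs in \eqref{eq:Un}, we see that $Y$ is a direct summand of $U_n^\perp$. Dually, $Y^\perp$ is a direct summand of $U_n$.

On the other hand, $I$ is nonempty by \eqref{eq:Q}. Fix $i\in I$ and $z\in|Z_A|$. The elements $(z,[(i,t)])$, for $t\in|U_n|$, form a copy of $U_n$ in $Y$. So $U_n$ is a direct summand of $Y$, and therefore $Y\cong Y^\perp\oplus N$ for some $N$.

By definition $Y$ is a coproduct of copies of one space, indexed by the infinite set $\V A$. Thus $Y\cong Y\oplus Y$, and dually $Y^\perp\cong Y^\perp\oplus Y^\perp$. We conclude that
\[
Y\cong Y^\perp\oplus N\cong Y^\perp\oplus Y^\perp\oplus N\cong Y^\perp\oplus Y.\qedhere
\]
\end{proof}

\paragraph*{The model}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Call a space \emph{functional} if it is isomorphic to a finite sum $\bigoplus_i(\bang C_i)^\perp$ with the $C_i$ in $\Fin_\kappa$. The spaces $\R^n$ are functional, as $\R\cong(\bang 0)^\perp$. Functional spaces are closed under finite products in $\cC_G$. They are also closed under exponentials, because
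\[
\bang A\lto\bigoplus_i(\bang C_i)^\perp\ \cong\ \bigoplus_i(\bang A\otimes\bang C_i)^\perp\ \cong\ \bigoplus_i\big(\bang(A\oplus C_i)\big)^\perp.
\]
By Proposition~\ref{prop:selfdual}, each of them has a self-duality.

An object of $\cX$ is a functional space $A$ together with a self-duality $j_A$. The arrows are those of $\cC_G$. We give a product the self-duality $j_A\oplus j_B$, and we give an exponential any self-duality. By Proposition~\ref{prop:ccdc}(1), $\cX$ is a Cartesian closed differential category.

For objects $A$ and $B$, the operation $m\mapsto j_A^{-1}m^{T}j_B$ is an isomorphism of finiteness spaces from $A\lto B$ to $B\lto A$. It preserves identities and reverses products of matrices. It is involutive because the self-dualities are symmetric. It exchanges projections and injections because $j_{A\oplus B}=j_A\oplus j_B$.

By Proposition~\ref{prop:ccdc}(2), an arrow of $\Lin_\Gamma$ is a family of series $\ell_p(x,\gamma)$ with values in $A\lto B$. Define
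\[
(\ell^\dagger)_p(x,\gamma)=j_A^{-1}\,\ell_p(x,\gamma)^{T}\,j_B.
\]
The properties just listed hold coefficientwise, and $\dagger$ commutes with substitution for $(p,x,\gamma)$. By Note~\ref{note:dagger}, $\cX$ is a Cartesian reverse differential category with forward derivative $\Dif$.

Give $\R^n$ the identity matrix as its self-duality. Then $\dagger$ is ordinary transposition between these objects. Hence the faithful functor of Proposition~\ref{prop:ccdc}(3) preserves $\Rev$ as well. The points of $\R^n$ are the real vectors by Proposition~\ref{prop:ccdc}(1).
\end{proof}

By the \emph{reverse differential $\lambda$-calculus with smooth primitives} we mean the equational theory of the free Cartesian closed reverse differential category on $\Smooth$. It has the simple types with products over $\R$, all smooth maps with their equations and their usual reverse derivatives, an operator $\Rev$ at all types, and the axioms of Definition~\ref{def:closed}. Interpreting it in $\cX$ gives the following.

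\begin{corollary}
Two smooth maps are provably equal in the reverse differential $\lambda$-calculus with smooth primitives only if they are equal. In particular, the calculus does not prove $0=1$.
\end{corollary}

\paragraph*{Could the model be better?}

Our model has two visible defects. It has many arrows $\R^n\to\R$ besides the smooth ones. Also, the self-dualities given by Proposition~\ref{prop:selfdual} are indefinite. No construction can avoid either.

\begin{proposition}\label{prop:notfull}
No functor from $\Smooth$ to a Cartesian closed reverse differential category that preserves finite products, sums and $\Rev$ is both full and faithful.
\end{proposition}

\begin{proof}
Suppose that one is. Then the arrow $K(x,y)=(\delta_x1)(y)$ is a smooth function on $\R^2$. Put $\|g\|_n=\max\{|g^{(i)}(y)|:i\le n,\ |y|\le n\}$. Choose a smooth $f$ with $f(n)>n\,\|K(n,-)\|_n$ for all integers $n\ge1$.

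Let $m:\R\to\ihom\R\R$ be the linear arrow $r\mapsto\lambda y.\,rf(y)$. Then $e_xm$ is multiplication by $f(x)$, which is its own dagger. So $m^\dagger(\delta_x1)=f(x)$.

For $g\in C^\infty(\R)$, let $\tau(g)$ be the real number $m^\dagger(\lambda y.g(y))$. The functional $\tau$ is additive. By fullness, it takes smooth families of functions to smooth functions of the parameter. Applied to the families $t\mapsto tg$, this shows that $\tau$ is $\R$-linear. A linear map between locally convex spaces that preserves smooth curves is bounded \cite[Corollary 2.11]{KM}, so $\tau$ is continuous on the Fr\'echet space $C^\infty(\R)$. Thus $|\tau(g)|\le n\|g\|_n$ for all $g$, once $n$ is large enough. But $\tau(K(n,-))=f(n)$, which contradicts the choice of $f$.
\end{proof}

\begin{proposition}\label{prop:uphill}
Consider a Cartesian closed reverse differential category whose homsets are groups under addition. For every object $B$ there is a linear arrow $L:X\to B$ with $LL^\dagger=-1$. Consequently
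\[
L\big(\theta-\Rev L(\theta,b)\big)=L(\theta)+b.
\]
One can take $X=H\times H\times H\times B$, where $H=\ihom{\ihom BB}{B}$.
\end{proposition}

\begin{proof}
This is a diagonal argument. In the context $x:\ihom BB$, let $d(x):B\to B$ be the derivative of $x$ at $0$, which is linear. Define a linear arrow $h:B\to H$ by
\[
hb=\lambda x.\,(\delta_x^\dagger\delta_x+d(x)+1)\,b.
\]
Let $c$ be the point of $\ihom BB$ naming $h^\dagger h$, so that $d(c)=h^\dagger h$. Writing $\delta=\delta_c$, we get
\[
\delta^\dagger h=e_ch=\delta^\dagger\delta+h^\dagger h+1.
\]
The right-hand side is its own dagger, so it also equals $h^\dagger\delta$. Expanding,
\[
(h-\delta)^\dagger(h-\delta)+h^\dagger h+\delta^\dagger\delta+1=-1.
\]
Take $L=\langle h-\delta,h,\delta,1\rangle^\dagger$. Then $LL^\dagger=-1$, and the displayed consequence follows from $\Rev L(\theta,b)=L^\dagger b$.
\end{proof}

\begin{remark}
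For $B=\R$, a gradient descent step with learning rate $b>0$ increases the loss $L$ by exactly $b$. So the equations of reverse differentiation extend to all simple types, but the positivity behind gradient descent does not. Dialectica keeps counters apart from witnesses, and so never has to form the inner product of two functions.
\end{remark}

\section{Questions for future work}\label{sec:future}

Our model is not effective, and its gradients at function types depend on chosen self-dualities. With a computable set of primitives, does the reverse differential $\lambda$-calculus have a normalising operational semantics, or a decidable equational theory?

By Proposition~\ref{prop:notfull}, any model containing $\Smooth$ has new first-order arrows. Is there one in which every arrow $\R^n\to\R$ at least induces a smooth function on points, with the expected derivative?

Finally, Barbarossa \cite{Bar} also asks about dependent types and about closed versions of reverse tangent categories \cite{RTC}. We have treated only simple types over Euclidean spaces. It would be interesting to know whether ghosts can be added to dependent function spaces over manifolds.

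\appendix

\section{Appendix: the remaining proof}

\begin{proof}[Proof of Proposition~\ref{prop:ccdc}]
For $f:A\to B$, write $f^\sharp$ for the substitution
\[
f^\sharp(p,x,\gamma)=\big(f(p),\ f_p(x,\gamma)-f(p),\ G(f'(p))\gamma\big).
\]
Its last two components are series without constant term, and $f;g=g(f^\sharp)$.

\emph{Category and products.} The third component of $f^\sharp$ vanishes at $\gamma=0$. So $(f;g)(p)=g(f(p))$ and $(f;g)'(p)=g'(f(p))f'(p)$. Since $G$ is a functor, $(f;g)^\sharp=g^\sharp(f^\sharp)$, and $1_A^\sharp$ is the identity substitution. The category laws follow.

The projections of $A\oplus B$ are the components of its identity, and composing $f$ with a projection takes the corresponding component of $f$. So $A\oplus B$ is a product with additive projections, and $0$ is terminal. Because $G$ preserves biproducts, $\langle f,g\rangle^\sharp=(f^\sharp,g^\sharp)$. Substitution preserves sums, so the category is left additive. An arrow $0\to A$ is a single constant series, that is, an element of $\V A$.

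\emph{Derivatives.} Write $\partial f$ for the family $\partial_xf_p(x,\gamma)$. For arrows $a,b,c,d$ with a common domain and codomain $A$, Definition~\ref{def:CG} gives
\begin{align}
\langle a,b\rangle;\Dif f&=\partial f(a^\sharp)\cdot b,\label{eq:D1}\\
\langle\langle a,b\rangle,\langle c,d\rangle\rangle;\Dif\Dif f&=\partial^2f(a^\sharp)\cdot(b,c)+\partial f(a^\sharp)\cdot d.\label{eq:D2}
\end{align}
We check the seven axioms as numbered in \cite[Definition 4]{RDC}. Axioms 1, 3 and 4, on sums, projections and pairing, are immediate. Axiom 2, additivity in the direction, follows from \eqref{eq:D1}. Axiom 6 is the case $c=0$ of \eqref{eq:D2}, and axiom 7 is its symmetry in $b$ and $c$.

For axiom 5, only the second component of $f^\sharp$ depends on $x$. The chain rule for series therefore gives
\[
\Dif(f;g)_{(p,v)}=\partial g(f^\sharp(p,x,\gamma))\cdot\partial_xf_p(x,\gamma)\cdot(v+y).
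\]
By \eqref{eq:D1}, this is $\langle\pi_1;f,\ \Dif f\rangle;\Dif g$, where $\pi_1$ is the first projection.

\emph{Closedness.} We have bijections
\[
\cC_G(\Gamma\oplus A,B)\cong\Fin(\bang\Gamma\otimes\bang A,B)\cong\Fin(\bang\Gamma,\bang A\lto B)=\cC_G(\Gamma,\bang A\lto B).
\]
They change no coefficient. They regard $f_{(p,a)}(x,y,\gamma,\eta)$ as a family of series in $(p,x,\gamma)$, whose coefficients are families of series in $(a,y,\eta)$. Hence they preserve sums, and commute with substitution for $(p,x,\gamma)$ and with $\partial_x$. For $h:\Gamma'\to\Gamma$, the substitution $(h\times1_A)^\sharp$ is $h^\sharp$ on the first group of variables and the identity on the second. So the bijections are natural in $\Gamma$, and $\bang A\lto B$ is an exponential. By \eqref{eq:D1}, commutation with $\partial_x$ is the axiom relating $\Dif$ to currying. This proves (1).

\emph{Linear arrows.} If $f:\Gamma\times A\to B$ is linear in context $\Gamma$, then $f(c,a)$ is the partial derivative of $f$ at $(c,0)$ in direction $a$. Since $0^\sharp=(0,0,0)$, equation \eqref{eq:D1} gives
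\[
f_{(p,a)}(x,y,\gamma,\eta)=\partial_yf_{(p,0)}(x,0,\gamma,0)\cdot(a+y),
\]
which has the form stated in (2). Conversely, every arrow of that form is linear and determines $\ell$. Such an arrow does not depend on $\eta$, so its composite with $\langle c,b\rangle$ is $\ell(c^\sharp)\cdot b$. This gives the descriptions of composition and of substitution, and proves (2).

\emph{Smooth maps.} The Taylor series of a composite is obtained by substituting Taylor series. The Taylor series of $\Dif f$ at $(p,v)$ is $\partial_xf_p(x)\cdot(v+y)$. So the assignment in (3) is a functor preserving $\Dif$, and it clearly preserves products and linear combinations. It is faithful because the constant terms are the values of the map.
\end{proof}

\end{document}
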